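\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.4cm,right=2cm]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{The round complexity of projecting onto Minkowski sums in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}\ Product-space splitting algorithms work on all terms of a sum at once and then merge the results. We determine how many such rounds are needed to project a point, to a small accuracy $\eps$, onto a Minkowski sum of $k\ge2$ compact convex sets in $\R^d$, when the sum has diameter at most one. Each set belongs to one processor, which may perform any computation on it. In each round, $b$ processors publish a message of $B$ bits. If $B$ is large enough to encode a vector, and $d$ exceeds an explicit polynomial in $k$, $1/\eps$ and $\ln B$, then the optimal number of rounds of a randomized method has order
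\[
\frac{k}{b\eps}+\min\Big\{\frac{1}{\eps^{2}},\frac{\sqrt k}{\eps}\Big\}.
\]
This order is attained by a splitting algorithm that uses only Euclidean projections onto the summands. The lower bound assumes nothing about the form of the method. In such dimensions, and for $k\ge\eps^{-2}$, it shows that Gilbert's algorithm of 1966 already uses the optimal order of rounds. As an application, we prove that distributed convex minimization under a Lipschitz bound on the whole sum takes order $\min\{\eps^{-2},\sqrt k/\eps\}$ rounds in high dimension when all processors are active. Hence no bound $O(1/\eps)$ for that problem can be independent of both $d$ and $k$, even with messages of any polynomial length.

\section{Introduction}

Let $\mathcal A_1,\dots,\mathcal A_k$ be maximally monotone operators, let $\mathcal B$ be monotone and Lipschitz, and let $\mathcal C$ be cocoercive. The inclusion
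\begin{equation}\label{inclusion}
\textrm{find}\quad x\quad\textrm{such that}\quad 0\in\sum_{i=1}^k\mathcal A_ix+\mathcal Bx+\mathcal Cx
\end{equation}
is often solved by passing to a product space. Raguet et al.\ \cite{RFP} did so for $\mathcal B=0$. Chen and Tang \cite{CT} obtained three product-space algorithms for the general case from their four-operator splitting schemes. Each iteration of these algorithms is one \emph{round}: the $k$ resolvents are evaluated independently of one another, and the results are then combined.

Chen and Tang tested their algorithms on the following instance of (\ref{inclusion}). Given convex sets $M_1,\dots,M_k\subset\R^d$ and a point $f$,
\begin{equation}\label{minkowski}
\textrm{find}\quad \hat x\quad\textrm{such that}\quad \|\hat x-P_Mf\|\le\eps,\qquad M=M_1+\dots+M_k .
\end{equation}
We take the sets to be compact and fix the scale by $\diam M\le1$. Gilbert's algorithm \cite{Gilbert} solves (\ref{minkowski}) in $O(\eps^{-2})$ rounds for every $k$, using only support points of the summands. Qin and An \cite{QA} improved the dependence on $\eps$ by using projections and smoothing, and Won et al.\ \cite{WXL} studied block descent. In our scale, the accelerated projected gradient method \cite{BT} applied to $\frac12\|\sum_im_i-f\|^2$ needs $O(\sqrt k/\eps)$ rounds. If only $b$ sets are treated in each round, the method of Fercoq and Richt\'arik \cite{FR}, started after one step of Gilbert's algorithm, needs $O(k/(\sqrt b\,\eps))$ rounds.

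The dual of (\ref{minkowski}) involves the sum of the support functions of the $M_i$. It is closely related to the problem
\begin{equation}\label{distributed}
\min_{\|y\|\le1}\ g(y),\qquad g=g_1+\dots+g_k,\qquad g_i\ \textrm{convex},\quad g\ \textrm{$1$-Lipschitz}.
\end{equation}
Scaman et al.\ \cite{SBBLM} call this assumption \emph{global regularity}. They gave an algorithm with $O(d^{1/4}/\eps)$ rounds and a lower bound $\Omega(1/\eps)$, and left the gap open. Arjevani and Shamir \cite{AS} had proved a lower bound of the same order. Both lower bounds concern algorithms whose iterates satisfy a span condition. Woodworth and Srebro \cite{WS} determined the total number of proximal steps needed under Lipschitz bounds on the individual terms. They also asked whether full access to a term offers more than its proximal operator. Table \ref{table} lists the bounds on rounds.

\begin{table}[h]
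\centering
\caption{Rounds needed for accuracy $\eps$ when $b$ of the $k$ terms are treated in each round.}\label{table}
\begin{tabular}{c|c|c}
\hline
Problem & Method or class of methods & Rounds\\
\hline
(\ref{minkowski}), $b=k$ & Gilbert's algorithm \cite{Gilbert} & $O(\eps^{-2})$\\
(\ref{minkowski}), $b=k$ & Accelerated projected gradient \cite{BT} & $O(\sqrt k/\eps)$\\
(\ref{minkowski}), $b\le k$ & Accelerated block descent \cite{FR} & $O(k/(\sqrt b\,\eps))$\\
(\ref{distributed}), $b=k$ & Randomized smoothing \cite{SBBLM} & $O(d^{1/4}/\eps)$\\
(\ref{distributed}), $b=k$ & Methods with a span condition, large $d$ \cite{AS,SBBLM} & $\Omega(1/\eps)$\\
\hline
(\ref{minkowski}), $b\le k$ & All protocols, under (\ref{conditions}) (this paper) & $\Theta(k/(b\eps)+\min\{\eps^{-2},\sqrt k/\eps\})$\\
(\ref{distributed}), $b=k$ & All protocols, under (\ref{conditions}) (this paper) & $\Theta(\min\{\eps^{-2},\sqrt k/\eps\})$\\
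\hline
\end{tabular}
\end{table}

The earlier results leave two questions unanswered.

(i) When $k\ge\eps^{-2}$, the bounds above for projection methods are no better than Gilbert's. Could the factor $\sqrt k$ be removed by better weights in the product space, or by a different splitting?

(ii) A processor that holds $M_i$ can do much more than project onto it. It can change the metric, use a Bregman distance adapted to $M_i$, or solve any subproblem. Can such work save rounds? The lower bounds of order $\eps^{-2}$ for parallel optimization \cite{Nem,BJLLS} do not decide this. They concern subgradient oracles, and a processor that knew their hard function would minimize it without communicating. Recent lower bounds for linear and weak proximal oracles \cite{Garber,Pokutta} also rely on restricted access to the data.

We answer both questions in the negative in high dimension. We allow arbitrary local computation and limit only the length of a message, to $B$ bits. Some limit is necessary, since otherwise each processor could publish its whole set. Let $k\ge2$, $1\le b\le k$ and $0<\eps\le1/320$. We prove that the optimal number of rounds of a randomized method for (\ref{minkowski}) is, up to absolute constant factors,
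\begin{equation}\label{rate}
R(k,b,\eps)=\frac{k}{b\eps}+\min\Big\{\frac1{\eps^2},\frac{\sqrt k}{\eps}\Big\},
\end{equation}
provided that, for a suitable absolute constant $C$,
\begin{equation}\label{conditions}
B\ge Cd\ln(kd/\eps)\qquad\textrm{and}\qquad d\ge C(\eps^{-6}+k\eps^{-3})\ln(kB/\eps).
\end{equation}
The first condition is used only for the upper bound, and the second only for the lower bound. The main contribution is the lower bound given by the second term of (\ref{rate}). To our knowledge it is new even for methods that use only Euclidean projections.

Several ingredients are borrowed. The information-theoretic step is round elimination \cite{MNSW}, in the form with many players and a hidden subinstance that Alon et al.\ \cite{ANRW} used for matchings. The simplex inside our construction is the usual hard set for linear oracles \cite{Jaggi,Nem}. The term $k/(b\eps)$ is obtained from orthogonal pairs of summands, as in \cite{WS}. The new ingredient is a way of hiding the simplex in a Minkowski sum of small diameter, so that no single summand reveals it.

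Section 2 describes the model and collects four lemmas. Section 3 gives the algorithm, and Section 4 proves the lower bounds. Section 5 applies them to splitting algorithms in exact arithmetic, including those of \cite{CT}, and to (\ref{distributed}). Section 6 states what remains open.

\section{Preliminaries}

We work in $\R^d$ with the Euclidean norm and write $[N]=\{1,\dots,N\}$. For a nonempty compact convex set $U$, the projection onto $U$ is $P_U$ and the support function is $\sigma_U$. The resolvent of an operator $A$ is $J_A=(\mathrm{Id}+A)^{-1}$. Balls are closed and centred at the origin. The letters $c$ and $C$ stand for positive absolute constants.

\begin{definition}(Protocol)
There are $k$ processors, each with a private input, and a public blackboard. A random seed, independent of the inputs, is also public. In each \emph{round}, the seed and the blackboard determine a set of at most $b$ active processors. These processors simultaneously write one message of $B$ bits each. A message is an arbitrary measurable function of the seed, the writer's input, and the blackboard at the start of the round. After a fixed number of rounds, the output is computed from the seed and the blackboard.
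\end{definition}

Private random choices can be included in the seed. A central coordinator needs no messages, because every processor can repeat its computations.

\begin{definition}(Accuracy)
A tuple $(M_1,\dots,M_k)$ of nonempty compact convex subsets of the unit ball is \emph{admissible} if $M=\sum_iM_i$ has diameter at most one. A protocol \emph{has accuracy} $\eps$ if, for every admissible tuple of inputs and every public point $f$, its output satisfies $\|\hat x-P_Mf\|\le\eps$ with probability at least $2/3$.
\end{definition}

The inclusion in the unit ball only bounds the numbers that are transmitted. Since $\diam M_i\le\diam M$, it always holds after a translation of each $M_i$.

\begin{definition}(Advantage)
Let $\mathsf P_0$ and $\mathsf P_1$ be two laws for the tuple of inputs. The \emph{advantage} of a protocol with output in $\{0,1\}$ is its probability of output $1$ under $\mathsf P_1$ minus its probability of output $1$ under $\mathsf P_0$.
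\end{definition}

\begin{lemma}\label{squares}
If $\diam(M_1+\dots+M_k)\le D$ and $m_i,s_i\in M_i$, then $\sum_i\|m_i-s_i\|^2\le D^2$.
\end{lemma}

\begin{proof}
For every choice of signs, $\sum_i\pm(m_i-s_i)$ is a difference of two points of the Minkowski sum. Average its squared norm over all choices.
\end{proof}

\begin{lemma}\label{envelope}
\emph{(\cite[Proposition 12.30 and Theorem 18.15]{BC})}
Let $h:\R^d\to\R$ be convex, let $s\in\R^d$ and $\mu>0$, and put
\[
\phi(y)=\min_{y'}\Big\{h(y')+\ip{s}{y-y'}+\frac1{2\mu}\|y-y'\|^2\Big\}.
\]
The minimum is attained at $y'=J_{\mu\partial h}(y+\mu s)$. The function $\phi$ is convex and differentiable, with $\nabla\phi(y)=s+(y-y')/\mu\in\partial h(y')$. For all $w$ and $y$,
\[
\frac\mu2\|\nabla\phi(w)-\nabla\phi(y)\|^2\le\phi(w)-\phi(y)-\ip{\nabla\phi(y)}{w-y}\le\frac1{2\mu}\|w-y\|^2 .
\]
\end{lemma}

\begin{lemma}\label{gaussian}
Let $\Gamma$ be a matrix whose columns are independent with law $\mathcal N(0,\frac1d\mathrm{Id})$ in $\R^d$. For fixed vectors $x,x'$ and $0<\delta<1$,
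\[
\mathbb P\big(|\ip{\Gamma x}{\Gamma x'}-\ip{x}{x'}|>\delta\|x\|\|x'\|\big)\le4\exp(-d\delta^2/8).
\]
\end{lemma}

\begin{proof}
For fixed $z$, the $\chi^2$ tail bound \cite[Example 2.11]{Wain} shows that $|\|\Gamma z\|^2-\|z\|^2|>\delta\|z\|^2$ has probability at most $2\exp(-d\delta^2/8)$. Normalize $x$ and $x'$, and apply this to $z=x\pm x'$.
\end{proof}

The relative entropy $\KL$ and the mutual information $I$ are taken with natural logarithms.

\begin{lemma}\label{information}
\emph{(\cite{CoT})}
\emph{(i)} The total variation distance between two laws $P$ and $P'$ is at most $\sqrt{\KL(P\|P')/2}$.

\emph{(ii)} If $L,X_1,\dots,X_N$ are independent and $W$ takes at most $2^B$ values, then
\[
\sum_{p=1}^NI(W;X_p\mid L)\le I(W;X_1,\dots,X_N\mid L)\le B\ln2 .
\]
\end{lemma}

\section{Main algorithm and convergence theorems}

The following problem covers the dual of (\ref{minkowski}) and a regularized form of (\ref{distributed}).

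\begin{problem}\label{general}
For $i\in[k]$, let $g_i:\R^d\to\R$ be convex and known to processor $i$. Suppose that all subgradients of $g_i$ lie in a set $M_i$, and that $\diam(M_1+\dots+M_k)\le D$. Let $\psi$ be a public function that is proper, lower semicontinuous and $1$-strongly convex. We seek the unique solution $\bar y$ of
\begin{equation}
0\in\partial\psi(y)+\sum_{i=1}^k\partial g_i(y),
\end{equation}
that is, the minimizer of $\Phi=\psi+\sum_ig_i$.
\end{problem}

Processor $i$ fixes a point $s_i\in M_i$. Put $\ell=\lceil k/b\rceil$ and $\tau=1/(2\ell)$. For $j\ge0$, put
\begin{equation}\label{parameters}
\theta_j=\frac{1}{2^j\ell},\qquad \mu_j=\ell^2\theta_j^2+\min\{\theta_j,k\theta_j^2\}.
\end{equation}
The algorithm runs in stages $j=1,2,\dots$. Within stage $j$ we write $\theta=\theta_j$, $\mu=\mu_j$, $K=36/\theta$ and
\begin{equation}
T_iy=s_i+\frac1\mu\big(y-J_{\mu\partial g_i}(y+\mu s_i)\big).
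\end{equation}
The stage starts from a point $u_0=z_0$ in the domain of $\psi$. For $n=0,\dots,K-1$ it computes
\begin{equation}\label{algorithm}
\left\{
\begin{aligned}
&y_n=\theta z_n+\tau w_n+(1-\theta-\tau)u_n\\
&G_n=\sum_{i=1}^kT_iw_n+\frac kb\sum_{i\in I_n}(T_iy_n-T_iw_n)\\
&z_{n+1}=J_{\frac\theta3\partial\psi}\Big(z_n-\frac\theta3(G_n+\xi_n)\Big)\\
&u_{n+1}=y_n+\theta(z_{n+1}-z_n).
\end{aligned}
\right.
\end{equation}
Here $I_n$ is a list of $b$ independent uniform indices, and $\xi_n$ accounts for rounding. The steps are grouped into consecutive blocks of length $\ell$. In the first block, $w_n=u_0$. In each later block, $w_n$ is the mean of the $\ell$ points $u_{n'+1}$ computed in the preceding block. The stage returns $\bar u=\frac1K\sum_{n=1}^Ku_n$.

Publishing $T_1w_n,\dots,T_kw_n$ takes $\ell$ rounds per block, and each step takes one further round. A stage therefore takes $2K$ rounds.

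\begin{remark}
The scheme (\ref{algorithm}) is built from known methods.

(i) The iteration is a mini-batch form of Allen-Zhu's Katyusha method \cite{AZ}. Its application to Moreau envelopes with a decreasing parameter follows \cite{AZH,WS}.

(ii) The choice of $\mu_j$ is specific to Problem \ref{general}. When $k\theta>1$, the step can be too long for the Lipschitz constant $k/\mu$ of $\sum_iT_i$. We then use the diameter of the sum instead, through an inexact descent inequality in the sense of \cite{DGN}.
\end{remark}

\begin{lemma}\label{stage}
If $\|\xi_n\|^2\le\mu D^2$ for all $n$, then the output of a stage satisfies
\begin{equation}\label{stage-bound}
\E\,\Phi(\bar u)-\Phi(\bar y)\le\frac18\big(\Phi(u_0)-\Phi(\bar y)\big)+2\mu D^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_i$ be the function of Lemma \ref{envelope} for $h=g_i$ and $s=s_i$, and let $\phi=\sum_i\phi_i$. Then $\nabla\phi_i=T_i$ takes values in $M_i$. For $m_i\in\partial g_i(y)$, the subgradient inequality gives $g_i(y)-\frac\mu2\|m_i-s_i\|^2\le\phi_i(y)\le g_i(y)$. By Lemma \ref{squares},
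\begin{equation}\label{bias}
\Phi-\tfrac12\mu D^2\le\psi+\phi\le\Phi .
\end{equation}
Let $p$ minimize $\psi+\phi$, and put $\Delta(y)=(\psi+\phi)(y)-(\psi+\phi)(p)\ge\frac12\|y-p\|^2$.

Write $H(w,y)=\phi(w)-\phi(y)-\ip{\nabla\phi(y)}{w-y}$. We claim that
\begin{equation}\label{descent}
H(w,y)\le\frac1{2\theta^2}\|w-y\|^2+\frac{\theta\mu D^2}2 .
\end{equation}
If $k\theta\le1$, then $\mu\ge k\theta^2$, and the claim follows from $H(w,y)\le\frac k{2\mu}\|w-y\|^2$. Otherwise $\mu\ge\theta$, and it follows from Young's inequality and
\[
H(w,y)\le\ip{\nabla\phi(w)-\nabla\phi(y)}{w-y}\le D\|w-y\|.
\]

Let $\E_n$ denote expectation conditional on the past before step $n$. Then $\E_nG_n=\nabla\phi(y_n)$. Lemma \ref{envelope} and $\mu\ge\ell^2\theta^2$ give
\begin{equation}\label{variance}
\E_n\|G_n-\nabla\phi(y_n)\|^2\le\frac kb\sum_{i=1}^k\|T_iy_n-T_iw_n\|^2\le\frac{2\ell}{\mu}H(w_n,y_n)\le\frac{4\tau}{\theta^2}H(w_n,y_n).
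\end{equation}
By (\ref{descent}) and Young's inequality,
\begin{equation}\label{step1}
\phi(u_{n+1})\le\phi(y_n)+\theta\ip{G_n}{z_{n+1}-z_n}+\frac{\theta^2}4\|G_n-\nabla\phi(y_n)\|^2+\frac32\|z_{n+1}-z_n\|^2+\frac{\theta\mu D^2}2 .
\end{equation}
The point $z_{n+1}$ minimizes the $(3+\theta)$-strongly convex function $\theta\ip{G_n+\xi_n}{\cdot}+\theta\psi+\frac32\|\cdot-z_n\|^2$. Compare its values at $z_{n+1}$ and $p$, and use $\ip{\xi_n}{p-z_{n+1}}\le\frac12\mu D^2+\frac12\|z_{n+1}-p\|^2$. This yields
\begin{equation}\label{step2}
\begin{aligned}
&\theta\ip{G_n}{z_{n+1}-p}+\frac32\|z_{n+1}-z_n\|^2\\
&\qquad\le\theta\big(\psi(p)-\psi(z_{n+1})\big)+\frac32\|z_n-p\|^2-\frac32\|z_{n+1}-p\|^2+\frac{\theta\mu D^2}2 .
\end{aligned}
\end{equation}
We have $\theta+\tau\le1$ and $\theta(p-z_n)=\theta(p-y_n)+\tau(w_n-y_n)+(1-\theta-\tau)(u_n-y_n)$. Convexity therefore gives
\begin{equation}\label{step3}
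\begin{aligned}
\phi(y_n)+\theta\ip{\nabla\phi(y_n)}{p-z_n}+\tau H(w_n,y_n)&\le\theta\phi(p)+\tau\phi(w_n)+(1-\theta-\tau)\phi(u_n),\\
\psi(u_{n+1})&\le\theta\psi(z_{n+1})+\tau\psi(w_n)+(1-\theta-\tau)\psi(u_n).
\end{aligned}
\end{equation}
Insert (\ref{step2}) into (\ref{step1}), take $\E_n$, and apply (\ref{variance}) and (\ref{step3}). The result is
\[
\E_n\Big[\Delta(u_{n+1})+\frac32\|z_{n+1}-p\|^2\Big]\le(1-\theta-\tau)\Delta(u_n)+\tau\Delta(w_n)+\frac32\|z_n-p\|^2+\theta\mu D^2 .
\]
Put $\Sigma=\sum_{n=1}^K\E\Delta(u_n)$. Since $\Delta$ is convex and nonnegative, $\sum_{n=0}^{K-1}\E\Delta(w_n)\le\ell\Delta(u_0)+\Sigma$. Summing the last display over $n$, we get
\[
\theta\Sigma\le(1+\tau\ell)\Delta(u_0)+\frac32\|u_0-p\|^2+K\theta\mu D^2\le\frac92\Delta(u_0)+K\theta\mu D^2 .
\]
As $K\theta=36$, it follows that $\E\Delta(\bar u)\le\frac18\Delta(u_0)+\mu D^2$. By (\ref{bias}), $\Delta$ differs from $\Phi-\Phi(\bar y)$ by at most $\frac12\mu D^2$. This proves (\ref{stage-bound}).
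\end{proof}

\begin{theorem}\label{convergence}
Consider Problem \ref{general} with $1\le b\le k$ and $0<\eps<1$. Suppose that every published vector carries an error of norm at most $\eps D/(6k)$. Let $\tilde s$ be the sum of the published values of $s_1,\dots,s_k$, and let $\bar u_0$ minimize $\psi+\ip{\tilde s}{\cdot}$. Let $\bar u_j$ be the output of stage $j$ started at $\bar u_{j-1}$, and let $S$ be the least index with $\mu_S\le\eps^2$. Then:\\
\emph{(i)} $\E\,\Phi(\bar u_S)-\Phi(\bar y)\le4\eps^2D^2$ and $\E\|\bar u_S-\bar y\|^2\le8\eps^2D^2$.\\
\emph{(ii)} The computation of $\bar u_S$ takes at most $900R(k,b,\eps)$ rounds, with one vector in each message.
\end{theorem}

\begin{proof}
(i) By (\ref{parameters}), $\mu_0\ge1$ and $\mu_j\le\mu_{j-1}\le4\mu_j$. Thus $S\ge1$, and $\mu_j>\eps^2/4$ for $j\le S$. The absolute values of the coefficients in $G_n$ sum to at most $3k$, so $\|\xi_n\|\le\eps D/2$. Hence Lemma \ref{stage} applies in all $S$ stages.

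For $m\in\sum_i\partial g_i(\bar u_0)$, the strong convexity of $\psi$ gives
\[
\Phi(\bar u_0)-\Phi(\bar y)\le\ip{m-\tilde s}{\bar u_0-\bar y}-\tfrac12\|\bar u_0-\bar y\|^2\le\tfrac12\|m-\tilde s\|^2\le4\mu_0D^2 .
\]
Since $\frac18\cdot4\mu_{j-1}+2\mu_j\le4\mu_j$, induction gives $\E\,\Phi(\bar u_j)-\Phi(\bar y)\le4\mu_jD^2$ for $j\le S$. The second estimate follows from the strong convexity of $\Phi$.

(ii) The number of rounds is $\ell+\sum_{j=1}^S72/\theta_j\le\ell+288/\theta_{S-1}$. One of the two terms of $\mu_{S-1}$ exceeds $\eps^2/2$. As $\ell\le2k/b$, this gives
\[
\frac1{\theta_{S-1}}\le\max\Big\{\frac{\sqrt2\,\ell}{\eps},\ \min\Big\{\frac2{\eps^2},\frac{\sqrt{2k}}{\eps}\Big\}\Big\}\le3R(k,b,\eps).\qedhere
\]
\end{proof}

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. Let $k\ge2$, $1\le b\le k$, $0<\eps<1$ and $B\ge Cd\ln(kd/\eps)$. Then some protocol has accuracy $\eps$ and at most $CR(k,b,\eps)$ rounds. Each of its messages is one rounded Euclidean projection onto a summand.
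\end{theorem}

\begin{proof}
Take $g_i=\sigma_{M_i}$, $\psi=\frac12\|\cdot-f\|^2$, $D=1$ and $s_i=P_{M_i}0$. Moreau's decomposition gives $\bar y=f-P_Mf$ and $T_iy=P_{M_i}(s_i+y/\mu)$. Apply Theorem \ref{convergence} with $\eps/5$ in place of $\eps$, and output $\hat x=f-\bar u_S$. By Markov's inequality, $\|\hat x-P_Mf\|>\eps$ has probability at most $8/25<1/3$. Every published vector lies in the unit ball and is needed to accuracy $\eps/(30k)$. So $O(d\ln(kd/\eps))$ bits suffice for it.
\end{proof}

\section{Lower bounds}

Each processor will receive a tree labelled by Gaussian vectors, and its polytope will be spanned by the sums of the labels along the branches. On one hidden branch, the labels of all processors have common components. A single tree gives no information about this branch, and we show that one round uncovers essentially one level of it. Whether the Minkowski sum contains the origin is decided at the last level.

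\subsection{Trees with a hidden branch}

Let $k$ be even, $N\ge2$ and $r\ge0$. The nodes of a tree of depth $r$ are the words over $[N]$ of length at most $r$. The prefix of length $t$ of a word $\lambda$ is written $\lambda|t$. A \emph{labelled tree} carries a vector $a_u\in\R^d$ at every node $u$, and a second vector $c_u\in\R^d$ at every node other than the root. Let $\nu_r$ be the law under which all labels are independent with law $\mathcal N(0,\frac2d\mathrm{Id})$.

For $\beta\in\{0,1\}$, we define a law $\mathsf Q_{r,\beta}$ on $k$-tuples $(X_1,\dots,X_k)$ of labelled trees. Draw a uniform leaf $\pi\in[N]^r$. Independently, draw independent $\mathcal N(0,\frac1d\mathrm{Id})$ vectors $e_t$ and $w_{i,t}$ for $0\le t\le r$ and $i\le k/2$, and put $w_{i+k/2,t}=-w_{i,t}$. The labels of $X_i$ along $\pi$ are
\begin{equation}\label{labels}
a_{\pi|t}=w_{i,t}+e_t,\quad c_{\pi|(t+1)}=w_{i,t}-e_t\quad(0\le t<r),\qquad
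a_\pi=\begin{cases}\sqrt2\,w_{i,r},&\beta=0,\\ w_{i,r}+e_r,&\beta=1.\end{cases}
\end{equation}
Every other label of every tree is $\sqrt2$ times its own independent $\mathcal N(0,\frac1d\mathrm{Id})$ vector. We call these vectors \emph{fresh}.

For $r\ge1$, write $X_i=(L_i,X_{i,1},\dots,X_{i,N})$. Here $L_i$ consists of the root label and the labels $c_1,\dots,c_N$ of $X_i$, and $X_{i,p}$ is the labelled tree of depth $r-1$ rooted at the child $p$. With $\pi_1$ the first letter of $\pi$, put
\[
Z=(\pi_1,L_1,\dots,L_k),\qquad Y_i=X_{i,\pi_1},\qquad Y=(Y_1,\dots,Y_k).
\]

\begin{lemma}\label{structure}
The law $\mathsf Q_{r,\beta}$ has the following properties.\\
\emph{(i)} Each $X_i$ has law $\nu_r$ and is independent of $\pi$.\\
\emph{(ii)} If $r\ge1$, the law of $Z$ does not depend on $\beta$. Given $Z$, the tuple $Y$ has law $\mathsf Q_{r-1,\beta}$. Given $(Z,Y)$, the trees $X_{i,p}$ with $i\in[k]$ and $p\ne\pi_1$ are independent with law $\nu_{r-1}$.
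\end{lemma}

\begin{proof}
The vectors $w_{i,t}+e_t$ and $w_{i,t}-e_t$ are jointly Gaussian and uncorrelated, so they are independent. Hence, for fixed $i$ and $\pi$, all labels of $X_i$ are independent with law $\mathcal N(0,\frac2d\mathrm{Id})$. This is (i).

For (ii), condition on $\pi_1$. Then $Z$ involves only $e_0$, the $w_{i,0}$, and the fresh vectors in the labels $c_p$. The tuple $Y$ is built by the rule (\ref{labels}) from the other letters of $\pi$, the $e_t$ and $w_{i,t}$ with $t\ge1$, and other fresh vectors. Each remaining subtree involves only fresh vectors of its own.
\end{proof}

\begin{lemma}\label{elimination}
Every protocol with $r$ rounds and messages of $B$ bits has advantage at most $2r\sqrt{kB/N}$ for the laws $\mathsf Q_{r,0}$ and $\mathsf Q_{r,1}$.
\end{lemma}

\begin{proof}
We may assume that all processors are active in every round. We argue by induction on $r$. For $r=0$, the output does not depend on the inputs.

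Let $r\ge1$. By averaging over the seed, it suffices to treat a deterministic protocol. Let $W_i=W_i(X_i)$ be the first message of processor $i$, and let $W=(W_1,\dots,W_k)$. Define two laws on messages:
\begin{itemize}
\item $q_i(\cdot\mid p,L,X)$ is the law of $W_i$ when $L_i=L$, $X_{i,p}=X$, and the other $N-1$ subtrees are drawn independently from $\nu_{r-1}$;
\item $\bar q_i(\cdot\mid L)$ is the law of $W_i$ when $L_i=L$ and all $N$ subtrees are drawn independently from $\nu_{r-1}$.
\end{itemize}
Neither depends on $\beta$.

Fix $\beta$, and let $P$ be the law of $(Z,Y,W)$. By Lemma \ref{structure}(ii), given $(Z,Y)$ the messages are independent with laws $q_i(\cdot\mid\pi_1,L_i,Y_i)$. Let $P'$ be the law with the same marginal for $(Z,Y)$, under which the messages are conditionally independent with laws $\bar q_i(\cdot\mid L_i)$. By Lemma \ref{structure}, for each $i$ the variables $\pi_1$, $L_i$ and $Y_i$ are independent, and $Y_i$ has law $\nu_{r-1}$. Therefore
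\begin{equation}
\KL(P\|P')=\sum_{i=1}^k\E\,\KL\big(q_i(\cdot\mid\pi_1,L_i,Y_i)\,\big\|\,\bar q_i(\cdot\mid L_i)\big)
=\sum_{i=1}^k\frac1N\sum_{p=1}^NI(W_i;X_{i,p}\mid L_i)\le\frac{kB}N .
\end{equation}
The last step is Lemma \ref{information}(ii), which applies because $X_i$ has law $\nu_r$. By Lemma \ref{information}(i), the total variation distance between $P$ and $P'$ is at most $\sqrt{kB/N}$.

We now build a protocol with $r-1$ rounds for inputs $Y_1,\dots,Y_k$ of depth $r-1$. Its seed contains a sample of $Z$, and messages $W_i$ drawn independently from $\bar q_i(\cdot\mid L_i)$. This requires no knowledge of $\beta$ or $Y$. For each $i$, the seed also contains an infinite independent list of samples from $\nu_{r-1}^{\otimes(N-1)}$. Processor $i$ forms a tree of depth $r$ from $L_i$, with $Y_i$ placed at the child $\pi_1$. It fills the other children with the first sample in its list for which the first message of the original protocol equals $W_i$. If there is none, it uses the first sample. The processors then run rounds $2,\dots,r$ of the original protocol, as if $W$ had been written in round one.

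When $Y$ has law $\mathsf Q_{r-1,\beta}$, the triple $(Z,Y,W)$ in this simulation has law $P'$. In the original experiment, conditioning on $W$ imposes a separate condition on the remaining subtrees of each processor. So, given $(Z,Y,W)$, these subtrees have exactly the law produced by the simulation. The two outputs thus arise by applying the same Markov kernel to $P$ and to $P'$. For each $\beta$, their probabilities of being $1$ differ by at most $\sqrt{kB/N}$. The advantage of the original protocol exceeds that of the new one by at most $2\sqrt{kB/N}$, which completes the induction.
\end{proof}

\subsection{From trees to Minkowski sums}

Let $r\ge1$. For a leaf $\lambda\in[N]^r$, the labels of $X_i$ define the vector
\begin{equation}
v_{i,\lambda}=\sum_{t=0}^ra_{\lambda|t}+\sum_{t=1}^rc_{\lambda|t}.
\end{equation}
Let $\tilde v_{i,\lambda}$ be obtained by rounding each coordinate towards zero to a multiple of $1/(24\sqrt{rd})$. Put
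\[
U_i=\conv\{\tilde v_{i,\lambda}:\lambda\in[N]^r\},\qquad U=U_1+\dots+U_k.
\]
The polytope $U_i$ is a function of $X_i$ alone.

\begin{lemma}\label{geometry}
Suppose that $d\ge4608r^2\ln\big(200(kN^r+1)^2\big)$. For each $\beta$, the following statements hold together with probability at least $49/50$.\\
\emph{(i)} Every $U_i$ lies in the ball of radius $3\sqrt r$. Moreover, $U$ and all $U_i$ lie in the ball of radius $2\sqrt{k(k+r)}$.\\
\emph{(ii)} If $\beta=0$, then $0\in U$. If $\beta=1$, then $\dist(0,U)\ge k/(4\sqrt r)$.
\end{lemma}

\begin{proof}
Condition on $\pi$. Let $t$ be the length of the longest common prefix of $\lambda$ and $\pi$. Unless $\beta=0$ and $\lambda=\pi$, the rule (\ref{labels}) gives
\begin{equation}\label{vertex}
v_{i,\lambda}=e_t+w_{i,t}+2\sum_{s<t}w_{i,s}+\sqrt2\,\big(\textrm{a sum of $2(r-t)$ distinct fresh vectors of $X_i$}\big).
\end{equation}
In the remaining case,
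\begin{equation}\label{special}
v_{i,\pi}=\sqrt2\,w_{i,r}+2\sum_{s<r}w_{i,s}.
\end{equation}
Put $y=e_0+\dots+e_r$. Let $\Gamma$ be the matrix whose columns are the $e_t$, the $w_{i,t}$ with $i\le k/2$, and the fresh vectors. Then $v_{i,\lambda}=\Gamma v^\circ_{i,\lambda}$ and $y=\Gamma y^\circ$, where the coefficient vectors $v^\circ_{i,\lambda}$ and $y^\circ$ are deterministic. From (\ref{vertex}) and (\ref{special}) we read off
\begin{equation}\label{gram}
\|v^\circ_{i,\lambda}\|^2=4r+2,\qquad\|y^\circ\|^2=r+1,\qquad
\ip{v^\circ_{i,\lambda}}{v^\circ_{i',\lambda'}}\le1\ \ (i\ne i'),\qquad
\ip{y^\circ}{v^\circ_{i,\lambda}}=1\ \ (\beta=1).
\end{equation}
For the third relation, note that different processors share no fresh vector. They share $w$-columns only when $|i-i'|=k/2$, and then with opposite signs. The $e$-columns contribute $0$ or $1$.

These $kN^r+1$ coefficient vectors have squared norm at most $6r$. Apply Lemma \ref{gaussian} with $\delta=1/(24r)$ to all pairs of them, including equal pairs. With probability at least $49/50$, the matrix $\Gamma$ changes every inner product by at most $1/4$. We work on this event. Then $\|v_{i,\lambda}\|\le3\sqrt r$ and $\|y\|\le2\sqrt r$. Rounding does not increase a norm, and it moves a vector by at most $1/(24\sqrt r)$. So it changes each inner product by at most a further $1/4$.

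By (\ref{gram}), $\|\tilde v_{i,\lambda}\|^2\le4r+\frac52\le4k(k+r)$. For any leaves $\lambda_1,\dots,\lambda_k$,
\[
\Big\|\sum_{i=1}^k\tilde v_{i,\lambda_i}\Big\|^2\le k(4r+2)+k(k-1)+\frac{k^2}2\le4k(k+r).
\]
The set $U$ is the convex hull of these sums, so (i) follows.

If $\beta=0$, then $v_{i+k/2,\pi}=-v_{i,\pi}$ by (\ref{special}). Rounding towards zero is an odd map, so $\sum_i\tilde v_{i,\pi}=0$. If $\beta=1$, then $\ip{y}{\tilde v_{i,\lambda}}\ge1/2$ for all $i$ and $\lambda$. Every $x\in U$ then satisfies $2\sqrt r\,\|x\|\ge\ip yx\ge k/2$. This proves (ii).
\end{proof}

\begin{theorem}\label{hard}
There is an absolute constant $C_0$ with the following property. Let $k\ge2$, $r\ge1$, $B\ge1$ and $d\ge C_0r^3\ln(krB)$. There is a set $\Lambda\subset\R^d$ of at most $(145r\sqrt d)^d$ points, depending only on $k,r,d$, and there are laws $\mathsf P_0,\mathsf P_1$ on $k$-tuples of polytopes with vertices in $\Lambda$, such that:\\
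\emph{(i)} Under both laws, $M_1,\dots,M_k$ and their sum $M$ lie in the ball of radius $1/2$.\\
\emph{(ii)} Under $\mathsf P_0$ we have $0\in M$, and under $\mathsf P_1$ we have
\[
\dist(0,M)\ge\frac1{32}\min\Big\{\frac1{\sqrt r},\frac{\sqrt k}r\Big\}.
\]
\emph{(iii)} Every protocol with at most $r$ rounds and messages of $B$ bits has advantage at most $1/10$.
\end{theorem}

\begin{proof}
First let $k$ be even, and take $N=1600r^2kB$. For a suitable $C_0$, the hypothesis of Lemma \ref{geometry} holds. Put $M_i=U_i/(4\sqrt{k(k+r)})$. Let $\mathsf P_\beta$ be the law of $(M_1,\dots,M_k)$ under $\mathsf Q_{r,\beta}$, conditioned on the conclusions of Lemma \ref{geometry}. On this event, a coordinate of $\tilde v_{i,\lambda}$ is a multiple of $1/(24\sqrt{rd})$ in $[-3\sqrt r,3\sqrt r]$. There are at most $145r\sqrt d$ such numbers, and the rescaled grid is $\Lambda$.

Statement (i) is clear, and $0\in M$ under $\mathsf P_0$. Under $\mathsf P_1$,
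\begin{equation}\label{distance}
\dist(0,M)\ge\frac1{16}\sqrt{\frac{k}{r(k+r)}}\ge\frac1{16\sqrt2}\min\Big\{\frac1{\sqrt r},\frac{\sqrt k}r\Big\}.
\end{equation}
A protocol for the polytopes gives a protocol for the trees: each processor computes its polytope, and replaces it by $\{0\}$ if it is not a valid input. By Lemma \ref{elimination}, the advantage before conditioning is at most $1/20$. Conditioning changes each of the two probabilities by at most $1/50$. This proves (iii).

If $k$ is odd, use the construction for $k-1$ processors and put $M_k=\{0\}$. The messages of the last processor can be computed by everyone. Since $k-1\ge k/2$, the bound (\ref{distance}) still gives (ii).
\end{proof}

\subsection{The number of rounds}

\begin{theorem}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $k\ge2$, $1\le b\le k$ and $0<\eps\le1/320$. Suppose that a protocol with $r$ rounds and messages of $B$ bits has accuracy $\eps$ in $\R^d$.\\
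\emph{(i)} If $d\ge C\eps^{-6}\ln(kB/\eps)$, then $r\ge c\min\{\eps^{-2},\sqrt k/\eps\}$.\\
\emph{(ii)} If $d\ge Ck\eps^{-3}\ln(B/\eps)$, then $r\ge ck/(b\eps)$.\\
Each bound remains valid if accuracy is required only for $f=0$ and for polytopes $M_i$ with vertices in certain sets $\Lambda_i$. These sets depend only on $k,d,\eps$ and have at most $(145\eps^{-2}\sqrt d)^d$ points.
\end{theorem}

\begin{proof}
(i) Put
\begin{equation}\label{r0}
r_0=\Big\lfloor\min\Big\{\frac1{(65\eps)^2},\frac{\sqrt k}{65\eps}\Big\}\Big\rfloor .
\end{equation}
Then $1\le r_0\le\eps^{-2}$, and Theorem \ref{hard} applies with $r_0$ rounds. Its instances are admissible. We have $P_M0=0$ under $\mathsf P_0$, and $\|P_M0\|\ge65\eps/32>2\eps$ under $\mathsf P_1$. Run the protocol with $f=0$, and output $1$ if $\|\hat x\|>\eps$. This has advantage at least $1/3$, so $r>r_0$.

(ii) Put $m=\lfloor k/2\rfloor$, $s=\lfloor1/(320\eps)\rfloor\ge1$ and $\delta=1/(32s)\ge10\eps$. Apply Theorem \ref{hard} with two processors, $s$ rounds and dimension $\lfloor d/m\rfloor$. The distance in its part (ii) is at least $\delta$.

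Choose $m$ mutually orthogonal subspaces of $\R^d$ of that dimension, and independent uniform bits $\beta_1,\dots,\beta_m$. Give the $j$th pair of processors an independent instance from $\mathsf P_{\beta_j}$, placed in the $j$th subspace and multiplied by $m^{-1/2}$. If $k$ is odd, the last processor receives $\{0\}$. The sum $M$ lies in the ball of radius $1/2$, so the tuple is admissible. The $j$th component of $P_M0$ is zero if $\beta_j=0$, and it has norm at least $\delta/\sqrt m$ if $\beta_j=1$.

Guess that $\beta_j=1$ when the $j$th component of $\hat x$ has norm greater than $\delta/(2\sqrt m)$. Each wrong guess contributes at least $\delta^2/(4m)$ to $\|\hat x-P_M0\|^2$. When the protocol succeeds, at most $4m\eps^2/\delta^2\le m/25$ guesses are wrong.

Suppose that $rb\le ms/25$. Then, in every run, at most $m/25$ pairs have an active member in more than $s$ rounds. By averaging, there is an index $j$ such that, with probability at least $\frac23-\frac2{25}>0.58$, the guess of $\beta_j$ is right and the $j$th pair is active in at most $s$ rounds.

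Now put the inputs of all other processors into the seed. Their messages become functions of the seed and the blackboard, so rounds in which the $j$th pair is inactive need no communication. Stop with output $0$ if this pair is called for the $(s+1)$st time. We obtain a protocol for two processors with $s$ rounds that guesses $\beta_j$ with probability above $0.58$. Its advantage exceeds $0.16$, which contradicts Theorem \ref{hard}(iii). Hence $r>ms/(25b)\ge ck/(b\eps)$.

Both arguments use only $f=0$ and the grids of Theorem \ref{hard}, which proves the last assertion.
\end{proof}

\begin{remark}
Theorems \ref{upper} and \ref{lower} together prove (\ref{rate}) under (\ref{conditions}). In this range, the optimal number of rounds has order $k/(b\eps)$ as long as $b\le\max\{\sqrt k,\eps k\}$, and larger values of $b$ gain only a constant factor. At this threshold, (\ref{algorithm}) attains the optimal order of rounds and the optimal order $k/\eps$ of messages at the same time.
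\end{remark}

\section{Applications}

\subsection{Splitting algorithms in exact arithmetic}

Splitting algorithms exchange real vectors and not bits. On grid polytopes, however, their messages can be encoded without any error.

\begin{definition}(Selection rule)
A \emph{selection rule} $\mathcal S$ assigns a point $\mathcal S(U)\in U$ to every nonempty compact convex set $U$, in such a way that $\mathcal S(U')=\mathcal S(U)$ whenever $\mathcal S(U)\in U'\subset U$.
\end{definition}

The minimizer of a continuous strictly convex function is a selection rule. This covers projections in any Euclidean metric and Bregman projections with a finite, strictly convex kernel. The support point of least norm in a given direction is another example.

Consider a possibly randomized algorithm in exact arithmetic. In each round it chooses at most $b$ summands, and to each of them it applies at most $q$ selection rules in succession. A rule may depend on all answers from earlier rounds, and on the earlier answers for the same summand in the current round. Inner loops are therefore allowed. The algorithm has no other access to the sets.

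\begin{theorem}\label{oracle}
Let $k\ge2$, $1\le b\le k$, $q\ge1$ and $0<\eps\le1/320$. Suppose that such an algorithm has accuracy $\eps$ and uses $r$ rounds. For suitable absolute constants $c,C>0$:\\
\emph{(i)} If $d\ge C\eps^{-6}\ln(kqd/\eps)$, then $r\ge c\min\{\eps^{-2},\sqrt k/\eps\}$.\\
\emph{(ii)} If $d\ge Ck\eps^{-3}\ln(qd/\eps)$, then $r\ge ck/(b\eps)$.
\end{theorem}

\begin{proof}
Let $M_i$ have vertices in the set $\Lambda_i$ of Theorem \ref{lower}. By Carath\'eodory's theorem, $\mathcal S(M_i)$ lies in the convex hull $U'$ of at most $d+1$ vertices of $M_i$. Then $\mathcal S(U')=\mathcal S(M_i)$. For each of its calls in a round, processor $i$ writes the names of such vertices. From these names, everyone recovers the successive rules and answers exactly. This is a protocol with
\[
B=q(d+1)\big\lceil d\log_2(145\eps^{-2}\sqrt d)\big\rceil,
\]
so $\ln B=O(\ln(qd/\eps))$. Now apply Theorem \ref{lower}.
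\end{proof}

\begin{remark}
In the formulation of (\ref{minkowski}) in \cite[Section 5]{CT}, the operators $\mathcal B$ and $\mathcal C$ do not involve the sets, and $J_{\gamma\mathcal A_i}(x,y)=(x,y-\gamma P_{M_i}(y/\gamma))$. An iteration of any of the three algorithms in \cite[Section 4]{CT} is thus a round with $b=k$ and $q=1$. Theorem \ref{oracle}(i) applies to them with arbitrary weights, stepsizes, momentum and averaging, even when these are chosen adaptively. In its range of dimensions, Gilbert's algorithm has the optimal order of rounds for $k\ge\eps^{-2}$, and the accelerated projected gradient method has it for $k\le\eps^{-2}$.
\end{remark}

\subsection{Distributed minimization under global regularity}

\begin{problem}\label{global}
Processor $i$ holds a convex function $g_i:\R^d\to\R$. The sum $g=\sum_ig_i$ is $1$-Lipschitz on $\R^d$, and so is each $g_i$. A protocol must output a point $\hat y$ of the unit ball such that $g(\hat y)-\min_{\|y\|\le1}g(y)\le\eps$ with probability at least $2/3$.
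\end{problem}

The condition on the individual $g_i$ serves only to bound the transmitted numbers. It is much weaker than the local regularity of \cite{SBBLM}, which in this scale corresponds to Lipschitz constants of order $1/k$.

\begin{theorem}\label{optimization}
Consider Problem \ref{global} with $k\ge2$, $1\le b\le k$ and $0<\eps\le1/320$. For suitable absolute constants $c,C>0$:\\
\emph{(i)} If $B\ge Cd\ln(kd/\eps)$, then $CR(k,b,\eps)$ rounds suffice.\\
\emph{(ii)} If $d\ge C\eps^{-6}\ln(kB/\eps)$, then at least $c\min\{\eps^{-2},\sqrt k/\eps\}$ rounds are necessary.\\
If both conditions hold and $b=k$, the optimal number of rounds therefore has order $\min\{\eps^{-2},\sqrt k/\eps\}$.
\end{theorem}

\begin{proof}
(i) Let $m_i$ be a subgradient of $g_i$ at an arbitrary point. Then $g-\ip{\sum_im_i}{\cdot}$ is bounded below, so $\|\sum_im_i\|\le1$. Hence the functions $g_i/\eps$ satisfy the assumptions of Problem \ref{general} with $D=2/\eps$, where $M_i$ is the set of all subgradients of $g_i/\eps$. Let $\psi$ equal $\frac12\|\cdot\|^2$ on the unit ball and $+\infty$ outside it.

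Theorem \ref{convergence}, with $\eps/10$ in place of $\eps$, gives $\E\,\Phi(\bar u_S)-\Phi(\bar y)\le0.16$. So $\Phi(\bar u_S)-\Phi(\bar y)\le\frac12$ with probability at least $2/3$. On the ball we have $0\le\psi\le\frac12$, and so this event implies $g(\bar u_S)-\min_{\|y\|\le1}g(y)\le\eps$. The published vectors have norm at most $1/\eps$ and are needed to accuracy $1/(30k)$, which gives the bound on $B$.

(ii) Let $r_0$ be given by (\ref{r0}). Apply Theorem \ref{hard} with $r_0$ rounds and message length $B+\lceil\log_2(k/\eps+2)\rceil$, and put $g_i=\sigma_{M_i}$. These functions and their sum $g=\sigma_M$ are $\frac12$-Lipschitz, and $\min_{\|y\|\le1}g(y)=-\dist(0,M)$.

Suppose that a protocol solves Problem \ref{global} in fewer than $r_0$ rounds. Add one round in which every processor publishes $g_i(\hat y)\in[-\frac12,\frac12]$, rounded up to a multiple of $\eps/k$. Output $1$ if the sum of these numbers is negative. Under $\mathsf P_0$ we have $g\ge0$, so the output is $0$. Under $\mathsf P_1$ the minimum is below $-2\eps$, so the output is $1$ with probability at least $2/3$. This contradicts Theorem \ref{hard}(iii).
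\end{proof}

\begin{remark}\label{exponent}
Suppose that Problem \ref{global} with $b=k$ can be solved in $O(d^{\alpha}/\eps)$ rounds for all $k$, $d$ and $\eps$, with $B$ polynomial in $k$, $d$ and $1/\eps$. Take $k=\lceil\eps^{-2}\rceil$, let $d$ be a large constant multiple of $\eps^{-6}\ln(1/\eps)$, and let $\eps\to0$. Theorem \ref{optimization}(ii) then forces $\alpha\ge1/6$. So the factor $d^{1/4}$ of Scaman et al.\ \cite{SBBLM} cannot be replaced by a constant or by a power of $\ln d$.
\end{remark}

\section{Conclusions}

Under the conditions (\ref{conditions}), and for $\eps\le1/320$, the randomized round complexity of projection onto a Minkowski sum is given by (\ref{rate}) for every number of active processors. In this range, complete knowledge of a summand saves at most a constant factor over one Euclidean projection per message. The same construction determines the order of rounds for distributed convex minimization under global regularity, in high dimension and with all processors active.

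We have not determined the complexity in moderate dimension. For Problem \ref{global} with $b=k\ge\eps^{-2}$, our lower bound of order $\eps^{-2}$ needs $d$ of order $\eps^{-6}$ up to a logarithm, while randomized smoothing does better when $d$ is much smaller than $\eps^{-4}$. Accordingly, a gap remains between the exponent $1/6$ of Remark \ref{exponent} and the exponent $1/4$ of \cite{SBBLM}.

\begin{thebibliography}{99}\small

\bibitem{AZ} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{J. Mach. Learn. Res.}, 18(221):1--51, 2018.

\bibitem{AZH} Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem{ANRW} N. Alon, N. Nisan, R. Raz, and O. Weinstein. Welfare maximization with limited interaction. In \emph{Proc. 56th IEEE Symposium on Foundations of Computer Science}, 2015.

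\bibitem{AS} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In \emph{Advances in Neural Information Processing Systems 28}, 2015.

\bibitem{BC} H. H. Bauschke and P. L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.

\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{CT} J. Chen and Y. Tang. Four-operator splitting algorithms for solving monotone inclusions. arXiv preprint, April 2022.

\bibitem{CoT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

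\bibitem{DGN} O. Devolder, F. Glineur, and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 146:37--75, 2014.

\bibitem{FR} O. Fercoq and P. Richt\'arik. Accelerated, parallel, and proximal coordinate descent. \emph{SIAM J. Optim.}, 25:1997--2023, 2015.

\bibitem{Garber} D. Garber. Complexities of weak proximal oracle methods for composite convex optimization. arXiv:2609.24423, 2026.

\bibitem{Gilbert} E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. \emph{SIAM J. Control}, 4:61--80, 1966.

\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In \emph{Proc. 30th International Conference on Machine Learning}, 2013.

\bibitem{MNSW} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. \emph{J. Comput. System Sci.}, 57:37--49, 1998.

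\bibitem{Nem} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 10:451--463, 1994.

\bibitem{Pokutta} S. Pokutta. Smoothness of the feasible set does not accelerate linear-oracle methods. arXiv:2611.39621, 2026.

\bibitem{QA} X. Qin and N. T. An. Smoothing algorithms for computing the projection onto a Minkowski sum of convex sets. arXiv:1801.08285, 2018.

\bibitem{RFP} H. Raguet, J. Fadili, and G. Peyr\'e. A generalized forward-backward splitting. \emph{SIAM J. Imaging Sci.}, 6:1199--1226, 2013.

\bibitem{SBBLM} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem{Wain} M. J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic Viewpoint}. Cambridge University Press, 2019.

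\bibitem{WXL} J.-H. Won, J. Xu, and K. Lange. Projection onto Minkowski sums with application to constrained learning. In \emph{Proc. 36th International Conference on Machine Learning}, 2019.

\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\end{thebibliography}

\end{document}
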